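# Crowdsourcing with Arbitrary Adversaries: Minimax Rates in the Size and Quality of the Crowd

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kleindessner & Awasthi (2018) showed that the error probabilities of $n$ crowd workers can be estimated without ground truth if $n/2+2$ of them follow the one-coin model and the others collude arbitrarily. Their guarantee needs of the order of $\rho^{-8}\ln n$ tasks for accuracy $\rho$, times a factor depending on the margin $\theta$ by which reliable workers beat guessing. We show that the minimax number of tasks is
$$\ln n\cdot\Big(\frac1{\rho^2}+\frac1{\theta^2\rho}+\frac{e^{-\Theta(n\theta^2)}}{n\theta^4\rho^2}\Big),$$
up to universal constants in front and in the exponent. A strict majority of reliable workers suffices, and a polynomial-time algorithm attains the bound without the exponential factor. The second term is a cost of collusion that no number of additional workers removes. We also treat reliable workers whose error probabilities depend on the task.

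## 1. Introduction

Peer grading and online rating systems have to assess their participants without knowing the correct answers. The standard tool is the one-coin version of the model of Dawid & Skene (1979), in which every worker errs independently at a fixed rate. Kleindessner & Awasthi (2018) showed that assessment stays possible when almost half of the workers abandon this model and collude. Their error bound decays like $m^{-1/8}$ in the number $m$ of tasks. They asked for the minimax rate, and whether the reliable workers may have task-dependent error probabilities too.

We address both questions. If the quality of the reliable workers is treated as a constant, a short argument gives the rate $m^{-1/2}$. Our main concern is a large crowd of weak workers, where the dependence on their margin $\theta$ is decisive. Two such workers have correlation $\theta^2$, so methods built on individual agreement rates need about $\theta^{-4}\rho^{-2}$ tasks. This is the guarantee of Bonald & Combes (2017) even without adversaries. We show that in a large crowd $\rho^{-2}+\theta^{-2}\rho^{-1}$ tasks, times a logarithm, suffice in spite of the adversaries, and that they force the second term.

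## 2. Setup and problem formulation

There are $n$ workers and $m$ i.i.d. pairs $(x_i,y_i)$ of a task and a label $y_i\in\{\pm1\}$. Every worker answers every task. We observe the answers $A\in\{\pm1\}^{m\times n}$, whose columns we denote by $A_1,\dots,A_n$. Workers use private randomness: given the tasks and labels, the entries are independent, and $A_{ij}\ne y_i$ with probability $\varepsilon_j(x_i,y_i)$. A task can carry arbitrary side information, so this permits perfect collusion.

We want to estimate $\varepsilon_j=\mathbb E\,\varepsilon_j(x,y)$ for all workers, adversaries included. Equivalently, we estimate $\theta_j=1-2\varepsilon_j$. Like Kleindessner & Awasthi, we assume that a bound $\gamma<1/2$ is known, and we put $\theta=1-2\gamma$.

**Assumption A.** There is an unknown set $H$ with $|H|>n/2$ and $|H|\ge3$ such that $\varepsilon_j(x,y)\equiv\varepsilon_j\le\gamma$ for $j\in H$.

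**Assumption B.** There is an unknown set $H$ with $|H|>n/2$ such that $\varepsilon_j(x,y)\le\gamma$ for $j\in H$ and all $(x,y)$.

We call the workers in $H$ *reliable*. A strict majority is necessary: if one half of the workers reports $y$ and the other half reports a common corrupted copy of $y$, either could be the truth.

## 3. General outline of our approach

For $\delta\in(0,1/4]$ let $\ell=\ln(n/\delta)$ and
$$R(\kappa)=\sqrt{\frac{\ell}{m}}+\frac{\ell}{m\theta^2}+e^{-\kappa n\theta^2}\sqrt{\frac{\ell}{mn\theta^4}}.$$

Our estimator lets every worker in turn act as a trusted *anchor* and takes the median of the results. An anchor's answers are too noisy to serve as labels, but they can decide among a few candidates. We therefore use the rest of the crowd to produce a few candidates, and let the anchor choose a preliminary labeling. Agreement rates with this labeling are biased, and the bias is a quadratic form in the labeling's error. The central step is to estimate this form. We do so by building a second copy of the anchor from one group of workers and calibrating it against another group.

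**Main result.** *There are universal constants $C,c>0$ such that the following holds for the error $\max_j|\hat\varepsilon_j-\varepsilon_j|$.*

*(a) Under Assumption A, there is an estimator with error at most $C\,R(c)$ with probability at least $1-\delta$.*

*(b) Under Assumption A, error at most $C\,R(0)$ is achieved with probability at least $1-\delta$ in time polynomial in $n$ and $m$, uniformly in $\gamma$.*

*(c) Let $n/2<h\le\lceil n/2\rceil+2$ and $3\le h<n$. Every estimator has error at least $c\min\{1,R(2)\}$ with probability greater than $\delta$ on some instance satisfying Assumption A with $|H|=h$.*

*(d) Under Assumption B, error at most*
$$C\Big(\sqrt{\ell/m}+\ell/(m\theta^3)+e^{-cn\theta^2}/\theta\Big)$$
*is achieved with probability at least $1-\delta$, in polynomial time for every fixed $\gamma$. For fixed $n\ge3$ and $\gamma>0$, no estimator is consistent under Assumption B.*

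The lower bound (c) covers the class studied by Kleindessner & Awasthi, which is $h=\lceil n/2\rceil+2$. The bounds compare as follows.

- For fixed $\gamma$, part (b) improves their rate $(\ell/m)^{1/8}$ to the optimal $(\ell/m)^{1/2}$.
- Part (b) is optimal up to a universal factor whenever $n\theta^2\le1$, or $n\theta^4\ge1$, or $m\le n\ell$.
- Part (a) is also optimal up to a universal factor whenever $n\theta^2\ge c^{-1}\ln(1/\theta)$. In the remaining window, (a) and (c) differ by the constant in the exponent.

The result separates the adversarial model from the one-coin model. If all workers are reliable and $n\theta^2\ge\ln m$, the majority vote errs with probability at most $m^{-1/2}$. Agreement rates with it then have error $O(\sqrt{\ell/m})$, which is $O(\theta)$ at $m=\ell/\theta^2$. With adversaries, (c) shows that the error at this sample size is a constant, however large $n$ is.

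## 4. Details and analysis

Assumption A is in force unless stated otherwise. Norms are Euclidean, products of vectors are taken coordinatewise, and $\Pi_U$ is the orthogonal projection onto $U$. Proofs not given here are in the Appendix.

### 4.1. Reduction to one trusted worker

**Lemma 1.** *Split the tasks into $\lceil16\ell\rceil$ blocks of equal length. Suppose that from one block, an anchor $a$ and a target $k$ we can estimate $\theta_k$ within $\rho$ with probability at least $3/4$ whenever $a\in H$. Take the median over blocks and then the median over all $n$ anchors. With probability at least $1-\delta$, the result is within $\rho$ of $\theta_k$ for every $k$.*

*Proof.* By Hoeffding's inequality, the first median fails with probability at most $e^{-2\ell}\le\delta/n^2$ for each $a\in H$ and each $k$. If none of them fails, more than half of the inputs to each second median are accurate. ∎

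For the rest of Section 4 we work with one block, $m$ **denotes its length**, and $a\in H$ and $k$ are fixed. We put
$$I=n\theta^2,\qquad u=\frac1{m\theta^2},\qquad \omega=e^{-I/288}.$$
Our goal is the error $m^{-1/2}+u+e^{-\kappa I}\sqrt{u/I}$.

### 4.2. Estimating from agreement probabilities

Let $M_{jl}=2\Pr[A_{1j}=A_{1l}]-1$ for $j\ne l$. If $j$ or $l$ is reliable, then $M_{jl}=\theta_j\theta_l$.

**Lemma 2.** *Suppose that $|\hat M_{jl}-M_{jl}|\le\beta\le\theta^2/16$ for all $j\ne l$. Given $a\in H$, we can estimate every $\theta_k$ within $O(\beta/\theta^2)$ in time $O(n^2)$.*

After a median over anchors, this replaces the bound $C(\gamma)\beta^{1/4}$ of Kleindessner & Awasthi by $O(\beta/\theta^2)$. We need it only when $n$ is below a universal constant $n_0$.

### 4.3. Producing few candidates

For $n\ge n_0$, draw three disjoint random groups $P,J,K$ of size $\lfloor(n-2)/3\rfloor\ge n/4$ from the workers other than $a$ and $k$. If $n_0$ is large, Hoeffding's inequality for sampling without replacement shows that, with probability $0.99$, at least a third of each group is reliable.

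We condition on such groups, on the tasks and the label vector $y$, and on all answers from outside $H$. Then
$$A_j=\theta_jy+N_j,\qquad j\in H,$$
with independent centered noise vectors $N_j$. Any vector $\xi$ obtained by centering independent $\pm1$ coordinates satisfies
$$\mathbb E e^{\langle\xi,\psi\rangle}\le e^{\|\psi\|^2/2},\qquad \mathbb E\|\Pi_U\xi\|^2\le\dim U\tag{1}$$
for fixed $\psi$ and $U$.

Below, $\eta>0$ is an arbitrary failure probability, and $\lesssim$ hides factors that depend only on $\eta$. In the end $\eta$ will be a universal constant.

Our first tool adapts the SIFT filter of Diakonikolas et al. (2021) to inliers that lie near a line rather than near a point.

**Lemma 3.** *Let $G$ be one of the groups, and let the subspace $U\subseteq\mathbb R^m$ be independent of its noise. In polynomial time we can compute from $U$ and the answers of $G$ a subspace $V\subseteq U$ with $\dim V\le11$ such that, with probability $1-\eta$,*
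$$\operatorname{dist}(\Pi_Uy,V)^2\lesssim\frac{n+\dim U}{I},\qquad\sum_{j\in G\cap H}\|\Pi_VN_j\|^2\lesssim n+\dim U.$$

The second tool is a packing argument in the style of Steinhardt et al. (2018). Call $T\subseteq G$ *large* if $|T|\ge|G|/18$.

**Lemma 4.** *Suppose every large $T\subseteq G$ is assigned a point $p_T$ of a pseudometric space, and $d(p_T,p)\le r$ for all large $T\subseteq G\cap H$. Knowing $r$, but not $p$ or $H$, we can select at most three of the points so that one is within $3r$ of $p$. This takes $2^{O(|G|)}$ distance evaluations.*

*Proof.* Call $S\subseteq G$ coherent if $|S|\ge|G|/3$ and $d(p_T,p_{T'})\le2r$ for all large $T,T'\subseteq S$. Take a maximal family of coherent sets in which no two have a large intersection, and select their points. The family has at most three members, since four would cover more than $(4/3-6/18)|G|=|G|$ elements. The set $G\cap H$ is coherent, so $S\cap H$ is large for some member $S$. Hence $d(p_S,p)\le d(p_S,p_{S\cap H})+r\le3r$. ∎

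Let $f_T\in\{\pm1\}^m$ be the majority vote of $T$, with ties decided by its first member.

**Lemma 5.** *Under Assumption B, let $|G|\theta^2\ge1$. With probability $1-\eta$, all large $T\subseteq G\cap H$ satisfy*
$$\|f_T-y\|^2\lesssim me^{-|G|\theta^2/72}+\theta^{-2}.$$

*Proof.* Let $t=|G|\theta^2/72$. By Hoeffding's inequality, $f_T$ errs on each task with probability at most $e^{-2t}$, independently across tasks. Its number $X$ of errors therefore satisfies $\mathbb Ee^{tX}\le\exp(me^{-t})$. Markov's inequality and a union bound give $X\le(me^{-t}+|G|\ln2+\ln(1/\eta))/t$ for all such $T$. ∎

### 4.4. Predicting labels and removing the bias

**Proposition 1.** *Let $|P|\theta^2\ge1$. From the answers of $P$ we can compute a list of at most 30 sign vectors such that the member $\hat y$ maximizing $\langle A_a,\hat y\rangle$ satisfies the following with probability $0.95$.*

*(i) For a list computed in polynomial time, $\|\hat y-y\|^2\lesssim m/I+\theta^{-2}$.*

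*(ii) For a list computed in time $2^{O(|P|)}m$, $\|\hat y-y\|^2\lesssim m\omega+\theta^{-2}$.*

*(iii) Under Assumption B, for a group $P$ of any size of which at least a third is reliable, the list in (ii) gives $\|\hat y-y\|^2\lesssim(me^{-|P|\theta^2/72}+\theta^{-2})/\theta$.*

Now fix sign vectors $s$ and $\phi$ that are independent of the noise of $a$, $J$ and $K$. Write $\langle v,w\rangle_\phi=\sum_i\phi_iv_iw_i$. The next proposition is the central step.

**Proposition 2.** *Let $\sigma^2\ge m/I$ and $z_t=\theta_ay-ts$. There is a function $\hat Q$, computable in polynomial time, such that with probability $1-\eta$,*
$$|\hat Q(t)-\langle z_t,z_t\rangle_\phi|\lesssim\theta_a^2\sigma/\theta$$
*simultaneously for all $t\in\mathbb R$ with $\|z_t\|\le\theta_a\sigma$.*

With $t=0$ and $\phi=\mathbf 1$, this estimates $m\theta_a^2$. It becomes more accurate when a good labeling $s$ is subtracted. For such a labeling define
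$$\lambda=m/\langle y,s\rangle,\qquad z=\lambda y-s,\qquad Q_\phi=\langle z,z\rangle_\phi.$$

**Proposition 3.** *Suppose $\|s-y\|\le\sigma\le c_\eta\sqrt m$, where $\sigma$ is known and $c_\eta>0$ is small enough. With probability $1-\eta$ we can estimate $Q_\phi$*

*(i) with error $\lesssim\sigma/\theta$ in polynomial time, if $\sigma^2\ge m/I+\theta^{-2}$;*

*(ii) with error $\lesssim\sigma\sqrt n$, if $\sigma^2\ge m\omega+n$.*

These forms determine the quantities we want. Since $z_i^2=\lambda^2+1-2\lambda y_is_i$,
$$\lambda^2=1+\frac{Q_{\mathbf 1}}m,\qquad \frac{\langle A_k,y\rangle}m=\frac{(\lambda^2+1)\langle A_k,s\rangle-Q_{A_ks}}{2\lambda m}.\tag{2}$$
The choice $\phi=A_ks$ is permitted when $k\ne a$. For $k=a$ we use instead
$$\lambda\langle A_a,s\rangle/m=\theta_a+\lambda\langle N_a,s\rangle/m.\tag{3}$$

### 4.5. Algorithm

The universal constants $C_1$ and $I_0$ are fixed in the proof below. Estimates of $\lambda^2$ are clipped to $[1,4]$, estimates of $\theta_k$ are clipped to $[-1,1]$, and an undefined estimate is replaced by $0$.

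> **Algorithm 1**
>
> **Input:** $A$, $\gamma$, $\delta$, and one of the variants (a), (b), (d).
>
> For every block, anchor $a$ and target $k$, estimate $\theta_k$ by the first rule that applies, drawing fresh groups in rules 2 and 3.
>
> 1. If $n<n_0$, use Lemma 2 with $\hat M=A^\top A/m$ and $\beta=10n_0/\sqrt m$.
> 2. If $I\le I_0$, use Proposition 2 with $s=\phi=\mathbf 1$ and $\sigma^2=mI_0/I$. Set $\hat\theta_a=(\hat Q(0)/m)^{1/2}$, and $\hat\theta_k=\langle A_a,A_k\rangle/(m\hat\theta_a)$ for $k\ne a$.
> 3. Otherwise:
>    - *Variant (b).* Take $s=\hat y$ from Proposition 1(i). Apply Proposition 3(i) with $\sigma^2=C_1(m/I+\theta^{-2})$, and substitute into (2) or the left side of (3).
>    - *Variant (a).* Take $s=\hat y$ from Proposition 1(ii). If $\omega\le u$, use $\langle A_k,\hat y\rangle/m$. Otherwise apply Proposition 3(ii) with $\sigma^2=C_1(m\omega+n)$, and substitute as in variant (b).
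>    - *Variant (d).* Draw $P$ with its size capped at $\lceil n_0+72\theta^{-2}\ln m\rceil$. Use $\langle A_k,\hat y\rangle/m$ with $\hat y$ from Proposition 1(iii).
>
> **Output:** $\hat\varepsilon_k=(1-\hat\theta_k)/2$, where $\hat\theta_k$ is the double median of Lemma 1.

*Proof of the upper bounds in the main result.* If there are fewer tasks than blocks, the bounds are trivial. Otherwise, by Lemma 1, it suffices to analyze one block. We may assume that the claimed error is below a small universal constant, so that in particular $u$ is small. By Chebyshev's inequality, $\langle A_k,y\rangle/m=\theta_k+O(m^{-1/2})$ with probability $0.99$.

*Rules 1 and 2.* Here $I$ is bounded. The exponential factors are therefore constants, and (d) is trivial. In rule 1, Chebyshev's inequality gives the hypothesis of Lemma 2 with probability $0.99$, and the error is $\lesssim\theta^{-2}m^{-1/2}\lesssim\sqrt{u/I}$. In rule 2, Proposition 2 gives $\hat\theta_a=\theta_a(1+O(\sqrt{u/I}))$. Also $\langle A_a,A_k\rangle/m=\theta_a\theta_k+O(m^{-1/2})$ with probability $0.99$. The error is thus $\lesssim\sqrt{u/I}+\sqrt u\lesssim\sqrt{u/I}$.

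*Rule 3.* Choose $C_1\ge1$ larger than the constants in Proposition 1. The vector $\hat y$ depends on the anchor, but the list does not. We therefore apply Proposition 3, with $\eta=10^{-3}$, to both choices of $\phi$ and to every list member within $\sigma$ of $y$. With probability $0.99$, the last term of (3) is $O(m^{-1/2})$ for all these members. Since $\lambda\in[1,2]$ and $|Q_\phi|\le3m$, an error $\Delta$ in the quadratic forms gives an error $\lesssim\Delta/m+m^{-1/2}$ in $\theta_k$.

In variant (b), $\sigma^2/m=C_1(1/I+u)\le c_\eta^2$ once $I_0$ is large. Then $\Delta/m\lesssim\sigma/(\theta m)\lesssim\sqrt{u/I}+u$.

In variant (a) with $\omega\le u$, we use $|\langle A_k,\hat y-y\rangle|\le\|\hat y-y\|^2/2\lesssim mu$. If instead $u<\omega$, then $n/m=uI$ gives $\sigma^2/m\le2C_1I\omega$, which is at most $c_\eta^2$ once $I_0$ is large. Hence
$$\Delta/m\lesssim\sqrt{I\omega}\,\sqrt{uI}=I^{3/2}\omega^{1/2}\sqrt{u/I}\lesssim\omega^{1/4}\sqrt{u/I}.$$

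In variant (d), $e^{-|P|\theta^2/72}\le\omega+1/m$, so the error is $\lesssim m^{-1/2}+(\omega+u)/\theta$. The time per estimate is $O(n)+m^{O(1/\theta^2)}$.

In every case the failure probabilities sum to less than $1/4$. ∎

## 5. Related work

The model and the estimation problem are those of Kleindessner & Awasthi (2018). Bonald & Combes (2017) give minimax bounds without adversaries, for a class in which as few as three workers are informative. Ma & Olshevsky (2020) treat adversaries through robust rank-one matrix completion. They characterize when their method recovers the uncorrupted rows from exact entries, including on sparse graphs. Traganitis & Giannakis (2021) detect adversaries by subspace clustering, aided by an honest majority or one trusted annotator, and evaluate their method empirically. Steinhardt et al. (2016) and Zeng & Shen (2021) allow an adversarial majority, but they use trusted labels and aim at selecting items or learning a classifier. We know of no earlier matching bounds in $n$, $m$ and $\gamma$ for the present problem.

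Several of our tools are borrowed. Deciding among a few candidates with trusted data is the semi-verified paradigm of Charikar et al. (2017). Combining a filtered subspace with trusted samples appears in arXiv:2307.13352. The sources of Lemmas 3 and 4 were named above. Imitating one unit by a combination of others, with further units as instruments, is the idea behind proximal synthetic controls (Shi et al., 2021). The selection step in Proposition 3(ii) is the minimum-distance method of Yatracos (1985). Medians over blocks and the $\chi^2$ method for mixtures are standard. Our contributions are the estimator of the quadratic bias, its analysis, and the lower-bound construction.

## 6. Discussion

Colluding adversaries leave the rate $m^{-1/2}$ intact, but they make a large crowd of weak workers harder to assess.

Some questions remain open. We have not determined the constant in the exponent of the third term. Variant (a) takes time exponential in $n$, and we do not know whether its advantage for $1\ll n\theta^2\ll\theta^{-2}$ can be obtained efficiently. We do not claim that the last two terms in (d) are optimal. Finally, all results except Lemma 2 use a full answer matrix, and we have not optimized constants or run experiments.

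## Appendix

### A. Proofs for Section 4

**Proof of Lemma 2:**

Find $j\ne a$ and $\alpha\ge0$ such that
$$\alpha\theta^2\le\hat M_{aj}+\beta,\qquad|\alpha\hat M_{jl}-\hat M_{al}|\le(1+\alpha)\beta\quad\text{for all }l\notin\{a,j\}.$$
For each $j$ these are linear constraints on $\alpha$. They hold for any $j\in H\setminus\{a\}$ with $\alpha=\theta_a/\theta_j$, so a solution exists.

Consider any solution, and put $\rho=\beta/\theta^2$. Since $|H|\ge3$, there is $l\in H\setminus\{a,j\}$. Its constraint gives
$$|\alpha\theta_j-\theta_a|\le2(1+\alpha)\rho\theta.$$
Multiplying the first constraint by $\alpha$ then gives
$$\alpha^2\theta^2\le\alpha\theta_a\theta_j+2\alpha\beta\le\theta_a^2+2(1+\alpha)\rho\theta\theta_a+2\alpha\rho\theta^2.$$
So $x=\alpha\theta/\theta_a$ satisfies $x^2\le1+2\rho+4\rho x$, which forces $x\le2$. Consequently $1+\alpha\le3\theta_a/\theta$ and
$$|\alpha\hat M_{aj}-\theta_a^2|\le\alpha\beta+\theta_a|\alpha\theta_j-\theta_a|\le8\rho\theta_a^2.$$
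Thus $\hat\theta_a=(\alpha\hat M_{aj})^{1/2}=\theta_a(1+O(\rho))$. For $k\ne a$, we get $\hat\theta_k=\hat M_{ak}/\hat\theta_a=\theta_k+O(\rho)$. ∎

**Proof of Lemma 3:**

Put $v_j=\Pi_UA_j$ and $\mu=\Pi_Uy$. For $j\in G\cap H$ we have $v_j=\theta_j\mu+\xi_j$, where $\xi_j=\Pi_UN_j$.

For unit vectors $e\in U$ and $b\in\mathbb R^{G\cap H}$, the sum $\sum_jb_j\langle e,N_j\rangle$ is 1-subgaussian by (1). Its supremum is at most twice its maximum over $1/4$-nets of sizes at most $9^{\dim U}$ and $9^n$. Hence, with probability $1-\eta$,
$$\Big\|\sum_{j\in G\cap H}\xi_j\xi_j^\top\Big\|_{\rm op}\le\Lambda:=C_\eta(n+\dim U).$$
This gives the second claim for every $V\subseteq U$ of dimension at most 11.

If $\dim U\le11$, return $U$. Otherwise start from weights $w_j=1$ for $j\in G$, and repeat the following step. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\sum_jw_jv_jv_j^\top$ on $U$, with orthonormal eigenvectors $e_1,e_2,\dots$

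- If $\nu_{12}<12\Lambda$, return $V=\operatorname{span}(e_1,\dots,e_{11})$.
- Otherwise let $W$ have rows $\nu_i^{-1/2}e_i^\top$ for $i\le12$, and put $\tau_j=\|Wv_j\|^2$. Multiply each positive $w_j$ by $1-\tau_j/\max_{l:w_l>0}\tau_l$.

Every update sets a weight to zero, so there are at most $n$ updates.

In an update, $\sum_jw_j(Wv_j)(Wv_j)^\top$ is the identity on $\mathbb R^{12}$, so $\sum_jw_j\tau_j=12$. The components along $W\mu$ contribute at most 1 to this sum. For reliable $j$, the component of $Wv_j$ orthogonal to $W\mu$ has norm at most $\|W\xi_j\|$. Therefore
$$\sum_{j\in G\cap H}w_j\tau_j\le1+\Lambda\|W\|_F^2\le2.$$
Reliable workers thus bear at most a sixth of the removed weight, and they retain total weight at least $|G|/3-|G|/6=|G|/6$.

At termination, every unit vector $e\in U$ orthogonal to $V$ satisfies
$$\theta|\langle e,\mu\rangle|\sqrt{|G|/6}\le\Big(\sum_{G\cap H}w_j\langle e,v_j\rangle^2\Big)^{1/2}+\Big(\sum_{G\cap H}w_j\langle e,\xi_j\rangle^2\Big)^{1/2}\le(\sqrt{12}+1)\sqrt\Lambda.$$
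This is the first claim. ∎

**Proof of Proposition 1:**

For (i), apply Lemma 3 to $P$ with $U=\mathbb R^m$ and $\eta=0.01$. By its two claims and Markov's inequality, at least half of the reliable $j\in P$ satisfy
$$\|\Pi_VA_j/\theta_j-y\|^2\lesssim(n+m)/I=\theta^{-2}+m/I.$$
Taking signs at most doubles the distance to $y$. Let the list consist of $\operatorname{sign}(\Pi_VA_j)$ for 30 independent random $j\in P$. It misses all these workers with probability at most $(5/6)^{30}<0.01$.

For (ii) and (iii), apply Lemma 4 to the points $f_T$, with the Euclidean distance and the radius from Lemma 5.

It remains to analyze the selection. Let $v$ be the list member closest to $y$, and put $D_0=\|v-y\|$ and $D=\|\hat y-y\|$. The list is independent of the anchor. By Chebyshev's inequality and a union bound over the list, $\langle A_a-\mathbb EA_a,\hat y-v\rangle\lesssim D+D_0$ with probability $0.99$. The choice of $\hat y$ then implies
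$$\langle\mathbb EA_a,v-\hat y\rangle\lesssim D+D_0.$$
Under Assumption A the left side equals $\theta_a(D^2-D_0^2)/2$, so $D\le D_0+O(1/\theta)$. Under Assumption B we have $y_i\mathbb EA_{ia}\in[\theta,1]$, so the left side is at least $(\theta D^2-D_0^2)/2$. This gives $D^2\lesssim D_0^2/\theta+\theta^{-2}$. ∎

**Proof of Proposition 2:**

Let
$$F=\operatorname{span}\{A_j:j\in J\},\qquad U=\operatorname{span}\big(\{\phi s\}\cup\{\phi A_l:l\in K\}\big).$$
Apply Lemma 3 to $J$ and $U$ to get $V$, and put $v=\Pi_VA_a$. Define
$$f_t=\arg\min_{f\in F}\ \|\Pi_Uf-v\|^2+(\theta\sigma)^{-2}\|f-ts\|^2,\qquad\hat Q(t)=\langle f_t-ts,\ A_a-ts\rangle_\phi.$$
The minimizer is a linear function of $(v,t)\in V\times\mathbb R$, and this linear map does not depend on $N_a$. So all vectors $f_t-ts$ lie in a subspace $F_0$ of dimension at most 12 that is independent of $N_a$.

For the analysis only, consider
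$$f^*=\theta_a\frac{\sum_{j\in J\cap H}A_j}{\sum_{j\in J\cap H}\theta_j}=\theta_ay+\xi,\qquad g^*=\theta_a\frac{\sum_{l\in K\cap H}A_l}{\sum_{l\in K\cap H}\theta_l}=\theta_ay+\zeta.$$
By (1), the projection of $\xi$ or $\zeta$ onto an independent subspace of dimension $D$ has mean squared norm $\lesssim\theta_a^2D/I$. The space $U$ is independent of $\xi$, and $\phi(F+\mathbb Ry)$ is independent of $\zeta$. Both have dimension at most $n$.

Put $r=\theta_a/\theta\ge1$. Markov's inequality and Lemma 3 give, with probability $1-\eta$,
$$\|\xi\|+\|\zeta\|\lesssim\theta_a\sigma,\qquad\|\Pi_U\xi\|+\|\Pi_{\phi(F+\mathbb Ry)}\zeta\|\lesssim r,\qquad\|\Pi_{\phi F_0}N_a\|\lesssim1,$$
$$\|v-\theta_a\Pi_Uy\|\le\theta_a\operatorname{dist}(\Pi_Uy,V)+\|\Pi_VN_a\|\lesssim r.$$
None of these events involves $t$.

Now let $\|z_t\|\le\theta_a\sigma$. The objective at $f^*$ is $\lesssim r^2$, so the same holds at $f_t$. For $e=f_t-\theta_ay\in F+\mathbb Ry$ this yields
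$$\|\Pi_Ue\|\lesssim r,\qquad\|f_t-ts\|\lesssim\theta_a\sigma,\qquad\|e\|\lesssim\theta_a\sigma.$$
Since $A_a-ts=z_t+N_a$ and $z_t=(g^*-ts)-\zeta$,
$$\hat Q(t)-\langle z_t,z_t\rangle_\phi=\langle f_t-ts,N_a\rangle_\phi+\langle e,g^*-ts\rangle_\phi-\langle e,\zeta\rangle_\phi.$$
We have $\phi(g^*-ts)\in U$. The three terms are therefore bounded in absolute value by
$$\|f_t-ts\|\,\|\Pi_{\phi F_0}N_a\|,\qquad\|\Pi_Ue\|\,\|z_t+\zeta\|,\qquad\|e\|\,\|\Pi_{\phi(F+\mathbb Ry)}\zeta\|.$$
Each is $\lesssim r\theta_a\sigma=\theta_a^2\sigma/\theta$. ∎

**Proof of Proposition 3:**

From $\langle y,s\rangle=m-\|y-s\|^2/2$ we get $1\le\lambda\le1+\sigma^2/m\le2$. Hence $\|z\|^2=m(\lambda^2-1)\le3\sigma^2$.

*Part (i).* Let $t=\langle A_a,s\rangle/m$. With probability $1-\eta/2$ we have $t=(\theta_a/\lambda)(1+O(\sqrt u))$, where $\sqrt u\le\sigma/\sqrt m$ is small. Then
$$\|z_t/t-z\|=|\theta_a/t-\lambda|\sqrt m\lesssim1/\theta\le\sigma,$$
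and so $\|z_t\|\lesssim\theta_a\sigma$. Apply Proposition 2 with a constant multiple of $\sigma$. Its uniformity allows this data-dependent $t$. The estimate $\hat Q(t)/t^2$ is within $O(\sigma/\theta)$ of $\langle z_t/t,z_t/t\rangle_\phi$, which is within $O(\sigma/\theta)$ of $Q_\phi$.

*Part (ii).* The hypotheses imply $\omega\le c_\eta^2$. So $I$ is large, and $1/\theta\le\sqrt n\le\sigma$. Each of the finitely many events used below is taken with a sufficiently small constant failure probability.

*Normalization.* For $v$ with $\langle v,s\rangle>0$, let $Z(v)=mv/\langle v,s\rangle-s$. Suppose $v$ is a positive multiple of $y+\xi$, and $|\langle\xi,s\rangle|\le r\sqrt m$ with $r\le\sqrt m/4$. Then
$$Z(v)-z=\frac{m\xi-\langle\xi,s\rangle\lambda y}{\langle y+\xi,s\rangle},$$
and the denominator is at least $m/4$. Hence, for every $\psi$,
$$|\langle Z(v)-z,\psi\rangle|\le4|\langle\xi,\psi\rangle|+8r\|\psi\|.\tag{4}$$

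*Votes of reliable subsets.* Let $T$ be a large subset of $J$ or of $K$ with $T\subseteq H$. The vote is an odd function of the answers, so $\mathbb Ef_T=b_Ty$ for a scalar $b_T$. As in Lemma 5, $b_T\ge1-2\omega\ge1/2$. Put $\xi_T=f_T/b_T-y$.

Lemma 5 gives $\|\xi_T\|\lesssim\sigma$ for all such $T$. By (1) and a union bound, also $|\langle\xi_T,s\rangle|\lesssim\sqrt{nm}$. So (4) applies with $r\lesssim\sqrt n$, and $\|Z(f_T)\|\le C_2\sigma$ for a constant $C_2$.

For an arbitrary large subset $T$ of $J$ or $K$, let $z^T=Z(f_T)$ if this is defined and has norm at most $C_2\sigma$. Otherwise let $z^T=0$.

The vectors $z$ and $z^{T'}$, $T'\subseteq K$, are independent of the noise of $J$. Another union bound in (1), together with (4), gives a number $\Delta\lesssim\sigma\sqrt n$, known to the algorithm, such that
$$|\langle z^T-z,w\rangle_\phi|\le\Delta\tag{5}$$
for all large $T\subseteq J\cap H$ and all $w\in\{z\}\cup\{z^{T'}:T'\subseteq K\text{ large}\}$. The same holds with $J$ and $K$ exchanged.

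*Selection.* Define the pseudometric
$$d(v,v')=\max_{T'\subseteq K\text{ large}}|\langle v-v',z^{T'}\rangle_\phi|.$$
By (5) and Lemma 4, we obtain at most three candidates among the $z^T$, $T\subseteq J$, and one of them, $v^*$, satisfies $d(v^*,z)\le3\Delta$. For each pair of candidates fix a *witness* $z^{T'}$ that attains their distance.

The candidates and witnesses are at most six vectors of norm at most $C_2\sigma$, and they are independent of $N_a$. Let $z^a=Z(A_a)$, and apply (4) with $\xi=N_a/\theta_a$ and $r\lesssim1/\theta$. After enlarging the constant in $\Delta$, each such vector $w$ satisfies
$$|\langle z^a-z,w\rangle_\phi|\le\Delta.\tag{6}$$

Choose the candidate $v$ that minimizes the maximum of $|\langle v-z^a,w\rangle_\phi|$ over witnesses $w$. This maximum is at most $4\Delta$ for $v^*$. Hence $d(v,v^*)\le8\Delta$ and $d(v,z)\le11\Delta$.

We return $\langle v,z^a\rangle_\phi$. With $w=z^{K\cap H}$, its error is
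$$\langle v,z^a-z\rangle_\phi+\langle v,z-w\rangle_\phi+\langle v-z,w\rangle_\phi+\langle z,w-z\rangle_\phi.$$
In absolute value, the first term is at most $\Delta$ by (6). The second and fourth are at most $\Delta$ by (5) with the groups exchanged. The third is at most $d(v,z)$. The total is at most $14\Delta$. ∎

### B. Proofs of the lower bounds

Here $m$ is again the total number of tasks, and $I=n\theta^2$.

**Lemma 6.** *Consider instances $0,1,\dots,N$ with $N\ge n/20$. Suppose that for each $i\ge1$ the vector of error probabilities of instance $i$ differs from that of instance 0 by at least $p$ in maximum norm. Let $L_i$ be the likelihood ratio of one row of $A$ relative to instance 0, and suppose that*
$$\mathbb E_0L_i^2\le1+\chi,\qquad\mathbb E_0L_iL_{i'}=1\quad(i\ne i').$$
*If $m\chi\le c_0\ell$ for a small universal $c_0$, then every estimator has error at least $p/2$ with probability greater than $\delta$ on some instance.*

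*Proof.* Suppose not. Consider the event that the estimate is at distance at least $p/2$ from the vector of instance 0. It has probability at most $\delta$ under instance 0, and at least $1-\delta$ under the uniform mixture of the others. The mixture's likelihood ratio has variance at most $(e^{m\chi}-1)/N$. By Cauchy–Schwarz,
$$1/4\le(1-2\delta)^2\le\delta(e^{m\chi}-1)/N.$$
Hence $m\chi\ge\ln(1+N/(4\delta))\ge\max\{\ln2,\ \ell-\ln80\}>c_0\ell$, a contradiction. ∎

**Proof of part (c):**

Let $t=n-h$ and $d=2h-n\in\{1,\dots,5\}$. We have $t\ge\max\{1,(n-5)/2\}\ge n/20$.

*The first term.* In instance 0, let $h$ workers be always correct and let the other $t$ guess independently. In instance $i$, lower the error probability of the $i$-th guesser to $1/2-p$. Lemma 6 applies with $\chi=4p^2$ and $p=c\min\{1,\sqrt{\ell/m}\}$. This proves (c) for $\theta>1/2$, so assume $\theta\le1/2$ from now on.

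*The other two terms.* Let $p\le1/8$. A task is a pair $(y,y')$, where $y$ is uniform and $y'$ is obtained by flipping $y$ with probability $p$. Say that a worker *follows* $y$ with margin $b$ if its answer has conditional mean $by$, and likewise for $y'$.

In instance 0 the true label is $y$. Worker 1 reports $y$, and $h-1$ further workers follow $y$ with margin $\theta$. The remaining set $S$ of $t$ workers follows $y'$ with margin $\theta$.

Among the $h-1$ workers choose disjoint sets $G_1,\dots,G_N$ of size $d$, where $N=\lfloor(h-1)/d\rfloor$. Since $h-1\ge d$, we have $N\ge\max\{1,\lfloor(n-1)/10\rfloor\}\ge n/20$.

In instance $i$ the true label is $y'$. The workers in $G_i$ now follow $y'$ with margin $\theta'=\theta/(1-2p)$, and all others behave as before. The set $S\cup G_i$ is reliable and has $t+d=h$ members. The error probability of worker 1 has changed from $0$ to $p$.

A row of $A$ is equivalent to $y$ together with the products $X_j$ of $y$ and the answers. In every instance $y$ is uniform and independent of $X$, and the law of $X_S$ is the same. Put
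$$E=\mathbb 1\{y\ne y'\},\qquad q=\Pr[E=1\mid X_S],\qquad\alpha=\frac{2\theta'}{\sqrt{1-\theta^2}}\le4\theta.$$
In instance $i$, given $E$, a coordinate $X_j$ with $j\in G_i$ has mean $\theta+2\theta'(p-E)$. Writing $Y_j=(X_j-\theta)/\sqrt{1-\theta^2}$, we obtain
$$L_i=\sum_{T\subseteq G_i}\alpha^{|T|}\,\mathbb E\big[(p-E)^{|T|}\mid X_S\big]\prod_{j\in T}Y_j.$$
Under instance 0, the $Y_j$ with $j\in\bigcup_iG_i$ are independent, standardized, and independent of $X_S$. It follows that $\mathbb E_0L_iL_{i'}=1$ for $i\ne i'$.

The conditional expectation in $L_i$ equals $p-q$ when $|T|=1$. When $|T|\ge2$ it is at most $p+q$ in absolute value. Using $\mathbb Eq=p$ and $d\le5$, we get
$$\chi\lesssim\theta^2\operatorname{Var}q+\theta^4\,\mathbb E(p+q)^2\lesssim\theta^2\big(\operatorname{Var}q+\theta^2p^2\big).$$

We bound $\operatorname{Var}q$ in two ways. First, $\operatorname{Var}q\le\mathbb Eq=p$. Second, let $\mu_\pm$ be the product laws on $\{\pm1\}^t$ with means $\pm\theta$, and let $\mu=(1-p)\mu_++p\mu_-$ be the law of $X_S$. Then $q-p=p(1-p)(\mu_--\mu_+)/\mu$, so
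$$\operatorname{Var}q\le p^2\sum\frac{(\mu_--\mu_+)^2}{\mu_+}=p^2\Big[\Big(1+\frac{4\theta^2}{1-\theta^2}\Big)^t-1\Big]\le3p^2Ie^{3I},$$
where we used $t\le n/2$. Altogether,
$$\chi\lesssim\theta^2\min\{p,\ p^2Ie^{3I}\}.$$
Lemma 6 therefore applies with
$$p=c\min\Big\{1,\ \max\Big\{\frac{\ell}{m\theta^2},\ e^{-2I}\sqrt{\frac{\ell}{mn\theta^4}}\Big\}\Big\}.$$
Together with the first term, this proves (c). ∎

**Proof of the inconsistency claim in (d):**

Choose $x_0=-\theta$ and distinct points $x_1,\dots,x_n\in[\theta,1]$. Let a task $x$ have label $\operatorname{sign}x$. Let $n-1$ workers answer with mean $x$, and let the last worker always answer $+1$. Assumption B holds, and the law of a row depends only on the first $n-1$ moments of $x$.

The nonzero weights $1/\prod_{l\ne i}(x_i-x_l)$ at the points $x_i$ annihilate all polynomials of degree at most $n-1$. Their normalized positive and negative parts are therefore two task distributions that give the same law of $A$. Exactly one of them charges $x_0$. The last worker's error probability is positive under that distribution and zero under the other. ∎
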